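# The Role of the Regularization Function in the Local Regularization of Mathematical Programs with Complementarity or Vanishing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local regularization method for programs with equilibrium or vanishing constraints (MPECs or MPVCs) depends on a parameter $t$ and on a regularization function $\theta$. We ask whether the choice of $\theta$ matters. We assume $C^2$ data, a boundedness condition and MPEC- or MPVC-LICQ, and add to the objective a random linear term with a continuous, compactly supported density. The expected number of local minimizers of the regularized problem that violate the original constraints is then at most of order $t\int_{-1}^1\min\{1,t/\theta''(s)\}\,ds$. This order is exact if the perturbation can reach a certain type of degenerate solution. In that case, both standard choices of $\theta$ give $t^2\log(1/t)$, with the problem-independent ratio $12/\pi^2$ between them. Smoother regularizations are worse, and a new choice attains the best possible order $t^2$. For global minimizers, the probability of infeasibility is $O(t^2)$ for every $\theta$. When the constrained pairs are separate variables, we also obtain a sharp dimension-free bound for semiconcave objectives and a class of functions $\theta$ containing the standard ones.

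**Key Words:** Complementarity constraints, Vanishing constraints, Local regularization, Finite termination, Random perturbation.

## 1 Introduction

This paper deals with optimization problems of the form

$$\min\ f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad (G_i(x),H_i(x))\in K\quad\forall i=1,\dots,l,\tag{1}$$

where $x\in\mathbb R^n$ and $K$ is one of the two sets

$$\{(a,b)\mid a\ge0,\ b\ge0,\ ab=0\},\qquad\{(a,b)\mid b\ge0,\ ab\le0\}.$$

The first gives a *mathematical program with equilibrium constraints* (MPEC), and the second a *mathematical program with vanishing constraints* (MPVC). All our results hold for both classes.

The global regularization of Scholtes [16] enlarges $K$ by allowing $ab\le t$. The *local regularization* of Steffensen and Ulbrich [19] only fills in the corner of $K$, up to distance $t$ from the origin. The shape of the filling is given by a *regularization function* $\theta$. Hoheisel, Kanzow and Schwartz [6] proved convergence of this method under a constant positive linear dependence condition and carried it over to MPVCs. Inexact versions are analysed in [8, 10], and numerical comparisons can be found in [7, 8, 13]. To our knowledge, no theoretical result distinguishes between two admissible functions $\theta$.

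An attraction of the local approach is that it can be exact for some $t>0$. A strongly stationary point of the MPEC is stationary for the regularized problems once $t$ is small [19]. The last paragraph of [6, Section 4] makes the corresponding observation for strictly complementary local minimizers of an MPVC. These statements follow one given solution, and the threshold for $t$ depends on that solution. They do not exclude *spurious* minimizers, by which we mean minimizers of the regularized problem that are infeasible for (1). Any other local minimizer of the regularized problem solves (1) locally, so that the method can stop. We therefore ask:

*How likely are spurious minimizers at a given $t$, and does the answer depend on $\theta$?*

To give the question a meaning, we replace $f(x)$ by $f(x)-c^Tx$ with a random vector $c$. Under the smoothness, boundedness, LICQ and density assumptions (A1)–(A4) below, we show that the expected number of spurious local minimizers is $O(\omega_\theta(t))$, where

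$$\omega_\theta(t):=t\int_{-1}^1\min\Big\{1,\frac t{\theta''(s)}\Big\}\,ds.\tag{2}$$

Under a further condition (A5), there is a matching lower bound. Depending on $\theta$, the order then lies anywhere from $t^2$ to almost $t$. The reason is that a local minimizer on the curved boundary must have a small product of multiplier and curvature. Smoothness of the regularization forces the curvature to vanish at the two ends of the curve, and this is where minimizers get caught. Global minimizers are not subject to this effect.

The closest results of a different kind are the following. Ralph and Wright [14] estimate the distance to a fixed solution for the global regularization. Lämmel and Shikhman [11, 12] follow nondegenerate stationary points and their indices through the global and the disjunctive regularization. Nondegeneracy is generic [4, 9], which suggests finite termination of the local method for generic data, but gives no rate.

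Our tools are classical. Linear perturbations were used for genericity by Spingarn and Rockafellar [18], and our count is of Kac–Rice type [1]. The proof of Theorem 4.2 adapts the Alexandrov–Bakelman–Pucci argument [3], together with the device of exposing one random block at a time, known from smoothed analysis [2].

Section 2 describes the regularization and our assumptions. Local minimizers are treated in Section 3 and global minimizers in Section 4. Section 5 comments on the scope of the results.

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\mathbb P$, $\mathbb E$ for probability and expectation. For a symmetric matrix $M$, let $\det_+M$ be the product of the positive parts of its eigenvalues. It equals $\det M$ if $M\succeq0$ and vanishes otherwise. The function $\det_+$ is continuous and monotone with respect to $\preceq$.

## 2 Preliminaries

### 2.1 Regularization Functions

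**Definition 2.1** ([19]) *A* regularization function *is a function $\theta\in C^2[-1,1]$ with $\theta(\pm1)=1$, $\theta'(\pm1)=\pm1$, $\theta''(\pm1)=0$, and $\theta''>0$ on $(-1,1)$.*

Put $\varphi(a;t):=t\theta(a/t)$ for $|a|<t$ and $\varphi(a;t):=|a|$ otherwise. The local regularization replaces $K$ by

$$K_t:=\{(a,b)\mid a\ge0,\ b\ge0,\ a+b\le\varphi(a-b;t)\},$$

where the inequality $a\ge0$ is omitted for MPVCs. By convexity, $|s|<\theta(s)\le1$ on $(-1,1)$. Hence $K_t$ is the disjoint union of $K$ and $tR$, where

$$R:=\{(a,b)\mid a>0,\ b>0,\ |a-b|<1,\ a+b\le\theta(a-b)\}.$$

The set $R$ lies in the triangle $a,b>0$, $a+b\le1$. Its curved boundary is the arc

$$\gamma(s):=\tfrac12\big(\theta(s)+s,\ \theta(s)-s\big),\qquad |s|<1.$$

Its speed, unit tangent, outer unit normal and curvature are

$$\sigma=\sqrt{\frac{1+\theta'^2}2},\qquad\tau=\frac{\gamma'}\sigma,\qquad\nu=\frac{(1-\theta',\,1+\theta')}{2\sigma},\qquad\kappa=\frac{\theta''}{2\sigma^3}.$$

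In particular,

$$2^{-1/2}\le\sigma\le1,\qquad\tfrac12\theta''\le\kappa\le\sqrt2\,\theta''.\tag{3}$$

If $r$ denotes arc length on $t\gamma$, then $dr=t\sigma\,ds$, $d\tau/dr=(\kappa/t)\nu$ and $d\nu/dr=-(\kappa/t)\tau$.

**Lemma 2.2** *Let $\theta$ be a regularization function.*

*(a) We have $t^2/2\le\omega_\theta(t)\le2t$ for $t\in(0,1]$, and $\omega_\theta(t)=o(t)$ as $t\downarrow0$.*

*(b) We have $\omega_\theta(t)/t^2\to\int_{-1}^1ds/\theta''(s)\in(0,\infty]$ as $t\downarrow0$.*

*(c) Suppose that $\theta''(s)\le C(1-|s|)^k$ for some $C>0$. Then, for small $t$, $\omega_\theta(t)$ is at least a positive multiple of $t^2\log(1/t)$ if $k=1$, and of $t^{1+1/k}$ if $k>1$. The reverse inequality for $\theta''$ gives upper bounds of the same orders.*

**Proof.** Since $\int\theta''=2$, we have $\theta''\le2$ on a set of measure at least $1$. This gives the lower bound in (a). The upper bound is obvious, and $o(t)$ follows by dominated convergence. Part (b) is monotone convergence. For (c), note that $\int_0^1\min\{1,tu^{-k}\}\,du$ has order $t\log(1/t)$ for $k=1$ and $t^{1/k}$ for $k>1$. $\square$

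The two functions given in [6, 19] are

$$\theta_{\sin}(s)=1-\frac2\pi\cos\frac{\pi s}2,\qquad\theta_{\rm pol}(s)=\frac{3+6s^2-s^4}8.$$

For both, $\omega_\theta(t)$ has order $t^2\log(1/t)$. We add a third one,

$$\theta_*(s):=\frac2\pi\Big(s\arcsin s+\sqrt{1-s^2}-\frac13(1-s^2)^{3/2}\Big).$$

Here $\theta_*'(s)=\frac2\pi\big(\arcsin s+s\sqrt{1-s^2}\big)$ and $\theta_*''(s)=\frac4\pi\sqrt{1-s^2}$. Thus $\theta_*$ satisfies Definition 2.1, and $\omega_{\theta_*}(t)\le\pi^2t^2/4$.

### 2.2 The Perturbed Problems

Let $P(c)$ be problem (1) with objective $f(x)-c^Tx$. Let $P(c,t)$ be the same problem with $K_t$ in place of $K$. Their feasible sets $X\subseteq X(t)$ do not depend on $c$. We denote by $N_\theta(t)$ the random number of local minimizers of $P(c,t)$ outside $X$.

A function among $g_i,h_i,G_i,H_i$ is *active* at $x$ if it vanishes there. An index $i$ is *biactive* if $G_i(x)=H_i(x)=0$. We use the following assumptions.

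- **(A1)** The functions $f,g,h,G,H$ are of class $C^2$.
- **(A2)** $X\ne\emptyset$, and the set $\hat X(t)$ obtained by replacing $K$ with $K\cup[0,t]^2$ is bounded for some $t>0$.
- **(A3)** At every $x\in X$, the gradients of the active functions are linearly independent.
- **(A4)** The vector $c$ has a continuous density $\rho$ with compact support.

Condition (A3) is MPEC-LICQ or MPVC-LICQ. It is the constraint qualification used in the second-order theory of [6, 19]; see [4, 17] for its genericity.

For lower bounds, the perturbation must be able to move a solution to the corner. Consider the Lagrangian

$$\ell(x):=f(x)-c^Tx+(\eta^g)^Tg(x)+(\eta^h)^Th(x)-(\eta^G)^TG(x)-(\eta^H)^TH(x).$$

A point $x^*\in X$ is *strongly stationary* for $P(c)$ if $\nabla\ell(x^*)=0$ for multipliers that vanish for inactive functions and satisfy $\eta^g\ge0$ as well as the following conditions:

- for MPECs, $\eta_i^G,\eta_i^H\ge0$ for biactive $i$;
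- for MPVCs, $\eta^G\le0$, $\eta_i^G=0$ for biactive $i$, and $\eta^H_i\ge0$ whenever $G_i(x^*)\le0$.

Our additional assumption reads as follows.

- **(A5)** For some $c^*$ with $\rho(c^*)>0$, problem $P(c^*)$ has a strongly stationary point $x^*$ with a biactive index $j$ such that $\eta_j^G=\eta_j^H=0$. Moreover, $\nabla^2\ell(x^*)$ is positive definite on the subspace orthogonal to the gradients at $x^*$ of all $h_i$ and of all constraint functions with nonzero multiplier.

For instance, (A5) holds, with all multipliers zero, if $\nabla^2f(x^*)\succ0$ and $\rho(\nabla f(x^*))>0$ at some feasible point with a biactive index.

Finally, we recall the area formula [5, Section 3.3]. Let $\Omega\subseteq\mathbb R^n$ be open, $T:\Omega\to\mathbb R^n$ of class $C^1$, and $u\ge0$ a Borel function. Then the sum below is Lebesgue measurable in $c$, and

$$\int_{\mathbb R^n}\sum_{\xi\in T^{-1}(c)}u(\xi)\,dc=\int_\Omega u(\xi)\,|\det T'(\xi)|\,d\xi.\tag{4}$$

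## 3 Spurious Local Minimizers

Assumptions (A1)–(A4) are in force for all lemmas, theorems and corollaries of this section.

### 3.1 A Counting Formula

Let $x^*\in X$. By (A3), the active functions, with suitable signs, can be completed by affine functions to a $C^2$ diffeomorphism $y=\Psi(x)$ on a neighbourhood $U$ of $x^*$, with $\Psi(x^*)=0$. Write $\psi:=\Psi^{-1}$.

If $U$ and $t$ are small, independently of $\theta$, then the pairs that are not biactive at $x^*$ stay outside $[0,t]^2$. Near their values at $x^*$, the set $K$ is a line, a half-plane or the whole plane. After shrinking $U$, we therefore have

$$\Psi(X(t)\cap U)=Y_t\cap\Psi(U),$$

where $Y_t$ is a Cartesian product of factors $\mathbb R$, $\{0\}$, $[0,\infty)$ and $K_t$. The same description holds for $X$, with $K$ in place of $K_t$. We call $\Psi$ a *chart*, and write $y_i$ for the component of $y$ in the $i$th factor.

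In the chart, the objective is $F_c(y):=f(\psi(y))-c^T\psi(y)$. The equation $\nabla F_c(y)=p$ is equivalent to

$$c=T(y,p):=\nabla f(\psi(y))-\Psi'(\psi(y))^Tp.$$

The map $T$ is of class $C^1$, and $Q(y,p):=\nabla^2F_c(y)|_{c=T(y,p)}$ is continuous. Differentiating the identity $\nabla F_{T(y,p)}(y)=p$ gives

$$dT=\Psi'(\psi(y))^T\,(Q\,dy-dp).\tag{5}$$

At a local minimizer, each pair $(y_i,p_i)$ is *stationary*, meaning that $p_i^Td\ge0$ for all tangent vectors $d$ of the $i$th factor at $y_i$. We group stationary pairs into the following disjoint *pieces*, one in each row.

| Factor | $y_i$ | $p_i$ | Range |
|---|---|---|---|
| $\mathbb R$ | $a$ | $0$ | $a\in\mathbb R$ |
| $\{0\}$ | $0$ | $\mu$ | $\mu\in\mathbb R$ |
| $[0,\infty)$ | $a$ | $0$ | $a>0$ |
| | $0$ | $\mu$ | $\mu>0$ |
| $K_t$, MPEC | $(0,0)$ | $(\mu_1,\mu_2)$ | $\mu_1,\mu_2>0$ |
| | $(a,0)$ | $(0,\mu)$ | $a,\mu>0$, or $a>t$ |
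| | $(0,b)$ | $(\mu,0)$ | $b,\mu>0$, or $b>t$ |
| $K_t$, MPVC | $(a,b)$ | $(0,0)$ | $a<0<b$ |
| | $(a,0)$ | $(0,\mu)$ | $\mu>0$ or $a>t$ |
| | $(0,b)$ | $(\mu,0)$ | $\mu<0$ and $b>t$ |
| $K_t$, both | $(a,b)$ | $(0,0)$ | $(a,b)\in\operatorname{int}(tR)$ |
| | $t\gamma(s)$ | $-\lambda\nu(s)$ | $-1<s<1$, $\lambda>0$ |

The last two are the *interior piece* and the *arc piece*. We call them *spurious*, since they are exactly the pieces with $y_i\in tR$.

The stationary pairs missing from the table are called *exceptional*. For $[0,\infty)$, this is only the pair $(0,0)$. For $K_t$, they lie on finitely many $C^1$ curves. Indeed, either $p_i=0$ and $y_i$ lies on an axis or on the arc, or $y_i\in\{(0,0),(t,0),(0,t)\}$ and $p_i$ lies on an axis.

Choose one piece for each factor, and let $\Pi$ be their product. We parametrize the arc piece by $(r,\lambda)$, and all other pieces by the coordinates in the table. Then $\Pi$ is parametrized by a vector $\xi$ in an open subset of $\mathbb R^n$.

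On $\Pi$, the point $y$ ranges over a $C^2$ manifold $S\subseteq Y_t$, and $p$ is normal to $S$. Let the columns of $B$ be the orthonormal tangent basis of $S$ consisting of coordinate vectors and one vector $\tau$ for each arc. Put

$$M:=B^TQB-D,$$

where $D$ is diagonal, with entry $\lambda\kappa(s)/t$ for each arc and zero otherwise.

**Lemma 3.1** *Let $\chi\ge0$ be continuous with compact support in $U$, and put*

$$W(y,p):=\chi(\psi(y))\,\rho(T(y,p))\,|\det\Psi'(\psi(y))|,$$

*extended by zero. Then*

$$\mathbb E\sum_x\chi(x)=\sum_\Pi\int_\Pi W\,{\det}_+M\,d\xi,\tag{6}$$

*where $x$ runs through the spurious local minimizers of $P(c,t)$, and $\Pi$ through the products containing a spurious piece.*

**Proof.** The stationary pairs $(y,p)$ with an exceptional component are covered by finitely many $C^1$ families with fewer than $n$ parameters. Their image under $T$ is a null set, so we may disregard them.

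Let $(y,p)\in\Pi$ and $c=T(y,p)$. Then $y$ is a critical point of $F_c|_S$. The Hessian of this restriction is $M$, because $p_i^Td^2y_i/dr^2=-\lambda\kappa/t$ on an arc. Hence $M\succeq0$ is necessary for $y$ to be a local minimizer on $Y_t$.

Conversely, the table shows that, near $y$, the set $Y_t$ is contained in a set defined by equations and inequalities with the following properties: their gradients are linearly independent, their common zero set is locally $S$, and all inequalities have positive multipliers. By the usual second-order sufficient condition, $M\succ0$ implies that $y$ is a strict local minimizer.

Next we compute the Jacobian of $T|_\Pi$. The derivatives of $(y,p)$ with respect to the parameters of $S$ are $(B,BD)$. With respect to the remaining parameters they are $(0,B_\perp)$, where $[B\ B_\perp]$ is orthogonal. Since

$$[B\ B_\perp]^T\,[\,QB-BD\quad -B_\perp\,]=\begin{pmatrix}M&0\\ *&-I\end{pmatrix},$$

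equation (5) yields

$$|\det\partial_\xi T|=|\det\Psi'|\,|\det M|.\tag{7}$$

For given $c$, the point $y$ determines $p$, and therefore $\Pi$ and $\xi$. Apply (4) to $\chi(\psi(y))\rho(T(y,p))$, multiplied first by the indicator of $\{M\succ0\}$ and then by that of $\{M\succeq0\}$. By (4) and (7), the two resulting sums agree for almost every $c$, and their integral is the right-hand side of (6). The function $\rho(c)\sum_x\chi(x)$ lies between them almost everywhere. $\square$

We now fix finitely many charts covering the compact set $X$, together with functions $\chi$ as above whose sum is $1$ on a neighbourhood of $X$. For small $t$, the sets $\hat X(t)$ are compact, and they decrease to $X$ as $t\downarrow0$. Hence this neighbourhood contains $X(t)$ for all small $t$ and all $\theta$. Consequently, $\mathbb EN_\theta(t)$ is the sum of the expressions (6) over these charts.

Each $W$ is continuous, has compact support, and is independent of $t$ and $\theta$. Let $L\ge1$ bound $W$, $|y|$, $|p|$ and $|Q|$ on all these supports.

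### 3.2 Dependence on the Regularization Function

We begin with the upper bound.

**Theorem 3.2** *There are $C,t_0>0$ such that, for every regularization function $\theta$ and all $t\in(0,t_0]$,*

$$\mathbb P(N_\theta(t)\ge1)\le\mathbb EN_\theta(t)\le C\,\omega_\theta(t).$$

**Proof.** The integrand in (6) is at most $L^{n+1}$. Where it is nonzero, the diagonal of $M$ is nonnegative. Hence $\lambda\le L\min\{1,t/\kappa(s)\}$ on each arc piece. By (3), the relevant parameters of an arc piece have measure at most

$$\int_{-1}^1t\sigma\,L\min\{1,t/\kappa\}\,ds\le2L\,\omega_\theta(t).$$

An interior piece has measure at most $t^2/2\le\omega_\theta(t)$. The relevant parameters of any other piece have measure at most $4L^2$. Therefore

$$\int_\Pi W\,{\det}_+M\,d\xi=O\big(\omega_\theta(t)^k\big)\quad\text{if $\Pi$ has $k$ spurious pieces},\tag{8}$$

uniformly in $\theta$. Since $k\ge1$ and $\omega_\theta(t)\le2t$, summation gives the claim. $\square$

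**Corollary 3.3** *Fix a sequence $t_k\downarrow0$. In step $k$, compute any local minimizer of $P(c,t_k)$, and stop if it belongs to $X$. Almost surely, this method stops after finitely many steps at a local minimizer of $P(c)$. For all large $k$, it has stopped by step $k$ outside an event of probability at most $C\omega_\theta(t_k)=o(t_k)$.*

**Proof.** If the method has not stopped by step $k$, then $N_\theta(t_k)\ge1$. Moreover, a local minimizer on $X(t)$ that lies in $X$ is a local minimizer on $X$. $\square$

No strict complementarity is assumed here. Our next result shows that $\omega_\theta$ is the true order.

**Theorem 3.4** *Suppose that (A5) holds as well.*

*(a) There are $C',t_0>0$ such that $\mathbb EN_\theta(t)\ge C'\omega_\theta(t)$ for every $\theta$ and all $t\in(0,t_0]$.*

*(b) If $\theta''$ is monotone near $-1$ and near $1$, then there is $C_\theta>0$ such that $\mathbb P(N_\theta(t)\ge1)\ge C_\theta\,\omega_\theta(t)$ for all small $t$.*

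**Proof.** (a) Take a chart centred at the point $x^*$ from (A5), with the pair $j$ as its first factor. Choose $0\le\chi\le1$ with $\chi(x^*)=1$. The entries of $p^*:=\nabla F_{c^*}(0)$ are the multipliers, up to sign, completed by zeros. In particular, $p_1^*=0$.

For the first factor, we use the arc piece. For the factors $\mathbb R$ and $\{0\}$, there is only one piece. For $[0,\infty)$, and for $K_t$ in the MPEC case, we use the piece with $y_i=0$. For $K_t$ in the MPVC case, we use the pairs $((a,0),(0,\mu))$ with $\mu>0$.

For $i>1$, these sets do not depend on $t$ or $\theta$. By strong stationarity, they contain $(0,p_i^*)$ in their closures. Denote their joint parameter by $z\in\mathbb R^{n-2}$; if $n=2$, the space of these parameters is a point of measure one.

Let $\Lambda$ be the subspace spanned by their tangent directions and the two coordinates of the first factor. We have $\nabla^2F_{c^*}(0)=\psi'(0)^T\nabla^2\ell(x^*)\psi'(0)$, and $\psi'(0)\Lambda$ is contained in the subspace from (A5). Hence there are $m\in(0,1]$ and $L'>0$ such that

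$$d^T\nabla^2F_c(y)d\ge2m|d|^2\ \ \forall d\in\Lambda,\qquad|\nabla^2F_c(y)|\le L',\qquad\chi(\psi(y))\rho(c)|\det\Psi'|\ge m\tag{9}$$

for all $y$ in a ball around $0$ and all $c$ in a ball around $c^*$.

Choose $\varepsilon\in(0,m/6]$ and a nonempty bounded open set $Z$ of parameters $z$ such that $y$ and $T(y,p)$ lie in these balls whenever $z\in Z$, $\lambda\le\varepsilon$ and $t$ is small. Define

$$\Omega_t:=\big\{(r,\lambda,z)\ \big|\ 0<\lambda<\varepsilon\min\{1,t/\kappa(s)\},\ z\in Z\big\}.$$

On $\Omega_t$ we have $M\succeq mI$, and thus $W\det_+M\ge m^{n+1}$. By (3), the measure of $\Omega_t$ is at least $\frac12\varepsilon\operatorname{vol}(Z)\,\omega_\theta(t)$. Lemma 3.1 now gives (a).

(b) Let $\Omega_t^\pm$ be the parts of $\Omega_t$ on which $\pm s>1-\delta$. We show that $T$ is injective on each of them if $\delta$ is small, independently of $t$. We treat $\Omega_t^+$; the other case is symmetric. We may assume that $\theta''$ is nonincreasing on $(1-\delta,1)$.

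Suppose that two points $(y,p)$ and $(y',p')$, with arc parameters $s\le s'$, have the same image $c$. Put $e:=|y_1-y_1'|\le t\delta$. We have $y-y'\in\Lambda$, and $(p_i-p_i')^T(y_i-y_i')=0$ for $i>1$. Thus (9) gives

$$2m|y-y'|^2\le(p_1-p_1')^T(y_1-y_1'),\qquad|p-p'|\le L'|y-y'|.\tag{10}$$

It follows that $|y-y'|\le L'e/(2m)$, and so $|\lambda-\lambda'|\le L'^2t\delta/(2m)$.

The arc between $y_1$ and $y_1'$ has length at most $t(s'-s)\le\sqrt2\,e$ and curvature at most $\sqrt2\,\theta''(s)/t$. Hence both $|\nu(s)^T(y_1-y_1')|$ and $|\nu(s')^T(y_1-y_1')|$ are at most $\sqrt2\,\theta''(s)e^2/t$. Since $\lambda\theta''(s)\le2\varepsilon t$, we obtain from (10)

$$2m|y-y'|^2\le\sqrt2\,(\lambda+\lambda')\frac{\theta''(s)}t\,e^2\le\sqrt2\Big(4\varepsilon+\frac{L'^2\delta\max\theta''}{2m}\Big)e^2.$$

For small $\delta$, the right-hand side is at most $me^2\le m|y-y'|^2$. Therefore $y=y'$ and $p=p'$.

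Every $c\in T(\Omega_t^\pm)$ has a spurious local minimizer. By injectivity, (7) and (9),

$$\mathbb P(N_\theta(t)\ge1)\ge m^{n+1}\operatorname{vol}(\Omega_t^\pm).$$

Both volumes are at least a positive multiple of $t^2$, while the rest of $\Omega_t$ has volume $O(t^2)$. The larger of the two is therefore at least a fixed fraction of $\operatorname{vol}(\Omega_t)$. $\square$

Together with Lemma 2.2, these theorems show what smoothness of the regularization costs.

**Corollary 3.5** *Suppose that (A5) holds as well.*

*(a) No regularization function gives $\mathbb EN_\theta(t)=o(t^2)$. The order $t^2$ is attained if and only if $\int_{-1}^1ds/\theta''(s)<\infty$, for example by $\theta_*$.*

*(b) If $\theta''$ is Lipschitz continuous, then $\mathbb EN_\theta(t)$ is at least of order $t^2\log(1/t)$.*

*(c) If $\varphi(\cdot\,;1)$ has a Lipschitz continuous derivative of order $k+1$, where $k\ge2$, then $\mathbb EN_\theta(t)$ is at least of order $t^{1+1/k}$. If $\varphi(\cdot\,;1)\in C^\infty$, then $\mathbb EN_\theta(t)=t^{1+o(1)}$.*

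**Proof.** The second derivative of $\varphi(\cdot\,;1)$ vanishes outside $(-1,1)$. In (b) and (c), Taylor's formula therefore gives $\theta''(s)\le C(1-|s|)^k$, with $k=1$ in (b). Now combine Lemma 2.2 with Theorems 3.2 and 3.4. $\square$

The two standard functions have the same order. To compare them, we determine the leading term, in which the problem and the function $\theta$ separate.

**Theorem 3.6** *There are constants $A_+,A_-\ge0$, depending only on problem (1) and on $\rho$, such that*

$$\lim_{t\downarrow0}\frac{\mathbb EN_\theta(t)}{t^2\log(1/t)}=\frac{A_+}{|\theta'''(1)|}+\frac{A_-}{|\theta'''(-1)|}$$

*for every regularization function $\theta\in C^3[-1,1]$ with $\theta'''(\pm1)\neq0$. If (A5) holds, then $A_++A_->0$ and*

$$\lim_{t\downarrow0}\frac{\mathbb EN_{\theta_{\sin}}(t)}{\mathbb EN_{\theta_{\rm pol}}(t)}=\frac{12}{\pi^2}.$$

**Proof.** By (8) and $\omega_\theta(t)\le2t$, products with at least two spurious pieces contribute $O(t^2)$. So do products with an interior piece. It remains to consider a product whose only spurious piece is an arc, say in the first factor.

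The parameters $z$ of the other pieces range over a set $Z_t$ that does not depend on $\theta$ and increases to a set $Z_0$ as $t\downarrow0$. The components $(y_i,p_i)$ with $i>1$, and the corresponding columns of $B$, are determined by $z$ alone. With $u:=\lambda\kappa/t$, we can therefore write

$$W\,{\det}_+M=J(y_1,p_1,\tau,u,z).$$

Here $J$ is a continuous function on $\mathbb R^2\times\mathbb R^2\times\{|\tau|=1\}\times[0,\infty)\times\mathbb R^{n-2}$ that does not depend on $t$ or $\theta$. It has compact support and vanishes for $u>L$. Substituting $u$ for $\lambda$ and $s$ for $r$ gives

$$\int_\Pi W\,{\det}_+M\,d\xi=t^2\int_{-1}^1\frac{2\sigma(s)^4}{\theta''(s)}\,j_t(s)\,ds,$$

where

$$j_t(s):=\int_0^L\!\!\int_{Z_t}J\Big(t\gamma(s),-\frac{ut}{\kappa(s)}\nu(s),\tau(s),u,z\Big)\,dz\,du.$$

Fix a small $\delta>0$. The range $1-|s|\ge\delta$ contributes $O(t^2)$, because $j_t$ is bounded. The range $1-|s|\le t/\delta$ also contributes $O(t^2)$, because it corresponds to arc length at most $2t^2/\delta$, and only $\lambda\le L$ is relevant.

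On the two remaining ranges $t/\delta<1\mp s<\delta$, we have $ut/\kappa(s)=O(\delta)$. Moreover, $\sigma(\pm1)=1$, $\tau(1)=(1,0)$ and $\tau(-1)=(0,-1)$. Put

$$j_\pm:=\int_0^L\!\!\int_{Z_0}J(0,0,\tau(\pm1),u,z)\,dz\,du.$$

These numbers do not depend on $\theta$. By uniform continuity of $J$ and since $Z_t\uparrow Z_0$, the difference

$$(1\mp s)\frac{2\sigma(s)^4}{\theta''(s)}\,j_t(s)-\frac{2j_\pm}{|\theta'''(\pm1)|}$$

becomes uniformly small on these ranges when first $t\downarrow0$ and then $\delta\downarrow0$. The integral of $1/(1\mp s)$ over the respective range is $\log(\delta^2/t)$. This proves the first limit, with $A_\pm$ equal to the sum of the numbers $2j_\pm$ over all charts and products.

Under (A5), the limit is positive by Theorem 3.4 and Lemma 2.2. Finally, $|\theta_{\sin}'''(\pm1)|=\pi^2/4$ and $|\theta_{\rm pol}'''(\pm1)|=3$. $\square$

The following example shows why we consider minimizers, a local regularization, and (A3).

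**Example 3.7** (a) Let $f(x)=|x|^2/2$ with the constraints $x\in K$ and $|x|^2\le100$, and let $c\in(1,2)^2$. For $t<1$, the function $s\mapsto\tau(s)^T(t\gamma(s)-c)$ changes sign on $[-1,1]$, and $\nu(s)^T(c-t\gamma(s))>0$. Hence $P(c,t)$ always has a KKT point outside $X$.

For the global regularization, all local minimizers are spurious for every $t>0$. Indeed, the only local minimizers of $P(c)$ are $(c_1,0)$ and $(0,c_2)$, and the constraint $x_1x_2\le t$ allows moving from either point towards $c$.

(b) Consider

$$\min\ 2x_3-x_1-x_2-c^Tx\quad\text{s.t.}\quad\pm(x_1-x_2)\le x_3\le1,\quad(x_1,x_2)\in K,$$

with $\|c\|_1<1$. Condition (A3) fails only at the origin. The tailored Mangasarian–Fromovitz and constant rank conditions from [6] both hold there. The objective is nonnegative on $X$, but negative at the points $(\epsilon,\epsilon,0)\in X(t)$ with small $\epsilon>0$. Thus all global minimizers of $P(c,t)$ are spurious for every $t>0$. $\Diamond$

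## 4 Spurious Global Minimizers

For global minimizers, the flat ends of the arc are harmless. Let $v(c)$ and $v(c,t)$ be the optimal values of $P(c)$ and $P(c,t)$.

**Theorem 4.1** *Under (A1)–(A4), there are $C,t_0>0$ such that, for every $\theta$ and all $t\in(0,t_0]$,*

$$\mathbb P\big(P(c,t)\text{ has a spurious global minimizer}\big)\le Ct^2,\qquad0\le\mathbb E\big[v(c)-v(c,t)\big]\le Ct^4.$$

**Proof.** Let $c\in\operatorname{supp}\rho$, and let $x$ be a global minimizer of $P(c,t)$. Use any of our fixed charts with $\chi(x)>0$. For small $t$, all comparison points below, and the segments joining them to $y=\Psi(x)$, lie in a fixed compact subset of $\Psi(U)$. On this set, $|\nabla^2F_c|\le L'$ uniformly in $c$.

Suppose that $y_i=t\gamma(s)$ and $p_i=-\lambda\nu(s)$. Replacing $y_i$ by $(2t,0)$ or by $(0,2t)$ preserves feasibility and moves $y$ by at most $3t$. Adding the two Taylor estimates gives

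$$0\le-2\lambda t\,\nu(s)^T\big((1,1)-\gamma(s)\big)+9L't^2.$$

By convexity, $\theta(s)-s\theta'(s)\le\theta(0)\le1$. Therefore

$$\nu(s)^T\big((1,1)-\gamma(s)\big)=\frac{2-\theta(s)+s\theta'(s)}{2\sigma(s)}\ge\frac12,$$

and so $\lambda\le9L't$. Insert this restriction into the count of Lemma 3.1. Every spurious piece then has measure $O(t^2)$, and the first assertion follows as in Theorem 3.2.

For the second assertion, replace all components $y_i\in tR$ by $0$. This gives a point of $X$. These components satisfy $|y_i|\le t$ and $|p_i|\le9L't$, so the objective increases by at most $10\,lL't^2$. Since $v(c)=v(c,t)$ outside an event of probability $O(t^2)$, the claim follows. $\square$

So far, the constants depend on the problem in an unspecified way. We now make them explicit for problems of the form

$$\min\ f(x_1,\dots,x_l,z)-\sum_{i=1}^lc_i^Tx_i\quad\text{s.t.}\quad x_i\in K\ \ \forall i=1,\dots,l,\quad z\in Z,\tag{11}$$

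where $Z$ is any nonempty closed set. Assumptions (A1)–(A4) are not needed here.

**Theorem 4.2** *Consider problem (11) under the following assumptions:*

- *$f$ is continuous, $f(x)/|x|\to\infty$ as $|x|\to\infty$, and there is $L>0$ such that $f-\frac L2|x_i|^2$ is concave in $x_i$ for each $i$;*
- *$c_1,\dots,c_l\in\mathbb R^2$ are independent, with densities bounded by $\bar\rho$;*
- *$\theta(s)\le2-\sqrt{2-s^2}$ on $[-1,1]$.*

*Then the following statements hold for every $t>0$.*

*(a) For each $i$, the probability that some global minimizer of $P(c,t)$ has $x_i\notin K$ is at most $\bar\rho L^2t^2$.*

*(b) With probability at least $1-l\bar\rho L^2t^2$, the problems $P(c)$ and $P(c,t)$ have the same global minimizers.*

*(c) We have $\mathbb E[v(c)-v(c,t)]\le\frac12\,l\bar\rho L^3t^4$.*

**Proof.** We first show the following fact:

$$\text{if }y\in tR\text{ is a nearest point of }K_t\text{ to }w,\text{ then }w\in[0,t]^2.\tag{12}$$

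Write $y=(a,b)$. The vector $w-y$ is zero or a positive multiple of $\nu$, so $w_1,w_2>0$. Assume $w_1\ge w_2$; the other case is analogous. Comparison with $(w_1,0)\in K$ gives $|y-w|\le w_2$. This implies $q(w_1)\le0$ for

$$q(u):=(u-a)^2+b^2-2bu.$$

On the other hand, the assumption on $\theta$ says that $|y-(t,t)|\ge t$, that is, $q(t)\ge0$. Since $a+b\le t$, the function $q$ is strictly increasing on $[t,\infty)$. Hence $w_1\le t$, which proves (12).

Now fix $i$ and all $c_k$ with $k\ne i$. For $y\in\mathbb R^2$, let $V(y)$ be the minimum of $f-\sum_{k\ne i}c_k^Tx_k$ subject to $x_i=y$, $z\in Z$ and $x_k\in K_t$ for $k\ne i$. Then $V$ is finite and grows superlinearly, and $V-\frac L2|\cdot|^2$ is concave. Let $\mathcal B(V)$ be the set of $c_i$ for which $V(y)-c_i^Ty$ has a global minimizer over $K_t$ that lies in $tR$. For (a), it suffices to prove

$$\operatorname{vol}\mathcal B(V)\le L^2t^2.\tag{13}$$

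Let $y$ be such a minimizer. By concavity, there is a vector $p$ such that, with $w:=y-p/L$,

$$\big(V(y')-c_i^Ty'\big)-\big(V(y)-c_i^Ty\big)\le\frac L2\big(|y'-w|^2-|y-w|^2\big)\qquad\forall y'\in\mathbb R^2.\tag{14}$$

If $V$ is smooth, then $p=\nabla V(y)-c_i$. By (14), $y$ is a nearest point of $K_t$ to $w$.

Suppose first that $V$ is smooth. Let $\Omega$ be the Borel set of pairs $(y,p)$ in the two spurious pieces for which $y$ is a nearest point of $K_t$ to $y-p/L$. We use (7) with $n=2$ and $\Psi=\mathrm{id}$, once for $V$ and once for $V_0:=\frac L2|\cdot|^2$. The corresponding matrices satisfy $M\preceq M_0$, and the map belonging to $V_0$ is $T_0(y,p)=Ly-p$. Exceptional pairs again account only for a null set. Two applications of (4) give

$$\operatorname{vol}\mathcal B(V)\le\int_\Omega{\det}_+M\,d\xi\le\int_\Omega|\det M_0|\,d\xi=\int_{\mathbb R^2}\#\big(T_0^{-1}(c_i)\cap\Omega\big)\,dc_i.$$

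By (12), the last integrand vanishes outside $[0,Lt]^2$. It is at most $1$ almost everywhere, since almost every point has a unique nearest point in a closed set. This proves (13) for smooth $V$.

In general, let $V_k$ be mollifications of $V$. They satisfy the same concavity condition, grow superlinearly uniformly in $k$, and converge to $V$ locally uniformly. For almost every $c_i$, the minimizer of $V(y)-c_i^Ty$ over $K_t$ is unique. Indeed, every minimizer is a subgradient of the finite convex function $c_i\mapsto\max_{y\in K_t}(c_i^Ty-V(y))$. For such $c_i$, the minimizers for $V_k$ converge to the minimizer for $V$. Since $tR$ is relatively open in $K_t$, we obtain $\mathcal B(V)\subseteq\liminf_k\mathcal B(V_k)$ up to a null set. Fatou's lemma gives (13).

This proves (a), and (b) follows by a union bound.

For (c), replace $K_t$ by $K$ for one index $i$ at a time. The argument above is unaffected if some of the other $x_k$ are restricted to $K$. Hence each replacement changes the optimal value with probability at most $\bar\rho L^2t^2$. By (12) and (14), the change is at most $\frac L2\operatorname{dist}(w,K)^2\le\frac L2t^2$. Summation over $i$ completes the proof. $\square$

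The assumption on $\theta$ holds for $\theta_{\sin}$, $\theta_{\rm pol}$ and $\theta_*$. These functions are even, and $\theta'$ is concave on $[0,1]$. Thus $\theta'(s)\ge s$ there, and $\theta(s)\le(1+s^2)/2\le2-\sqrt{2-s^2}$.

**Example 4.3** Let $f=\frac L2\sum_i|x_i|^2$, and let each $c_i$ have density $\bar\rho$ on $(0,Lt)^2$. Problem $P(c,t)$ asks for nearest points of $K_t$ to the vectors $w=c_i/L$.

If $w\in(0,t)^2$, its nearest points in $K$ are among $(w_1,0)$ and $(0,w_2)$. From either point, one can move towards $w$ inside $K_t$. Hence $x_i\notin K$, whatever $\theta$ is.

The bound in Theorem 4.2(a) is therefore attained. Under the hypotheses of that theorem, the probability of exactness equals $(1-\bar\rho L^2t^2)^l$. For fixed $L$ and $\bar\rho$, it tends to one as $l\to\infty$ if and only if $t=o(l^{-1/2})$. $\Diamond$

## 5 Final Remarks

Under (A1)–(A5), the choice of $\theta$ determines the order of the expected number of spurious local minimizers, through the single quantity (2). The polynomial is asymptotically better than the sine function by the factor $12/\pi^2$. The function $\theta_*$ gains a further logarithmic factor, and this order cannot be improved. Since $\theta_*$ satisfies Definition 2.1, the convergence theorems of [6, 19] apply to it. Its second derivative is only Hölder continuous, and Corollary 3.5 shows that the optimal order is incompatible with a Lipschitz continuous one.

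Our results concern exact minimizers of the perturbed problem. They do not say which local minimizer a particular solver finds, and we have not tested $\theta_*$ numerically. We leave open whether a dimension-free bound like Theorem 4.2 holds for the local minimizers produced by a warm-started descent method.
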